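# A SHORT PROOF OF THE CHAIN RULE FOR GENERALIZED GRADIENTS

Claude

*Autonomous unpublished manuscript*

**Introduction.** The functions met in nondifferentiable programming are usually built from simpler ones, so the use of generalized gradients depends on a rule of composition. Let $E$ be a real Banach space, and let $F=(f_1,\dots,f_m):E\to\mathbb R^m$ and $\varphi:\mathbb R^m\to\mathbb R$ be locally Lipschitz. The chain rule of J-B. Hiriart-Urruty [4, Theorem 6] asserts that

$$\partial(\varphi\circ F)(x_0)\subset \operatorname{co}\Big\{\sum_{i=1}^m u_ix_i^* \ \Big|\ u\in\partial\varphi(F(x_0)),\ x_i^*\in\partial f_i(x_0)\Big\}.$$

It also asserts equality when the $f_i$ are regular at $x_0$, $\varphi$ is regular at $F(x_0)$ and $\partial\varphi(F(x_0))\subset\mathbb R^m_+$. Here "co" is the ordinary convex hull, without closure.

The usual proofs obtain generalized gradients at neighboring points from a mean value theorem, and then pass to the limit by semicontinuity. They yield the inclusion with the weak\* closed convex hull. We prove the complete statement, with the ordinary hull, using no mean value theorem, no semicontinuity property and no previous calculus rule. Generalized gradients occur only at $x_0$ and $F(x_0)$, and $E$ need not be complete.

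Part I describes the earlier approaches and what we borrow from them, chiefly the use of limits of difference quotients, due to L. Thibault and B. Kummer.

Part II contains the definitions and two short propositions. The first represents a limit of difference quotients by a generalized gradient. The second shows, by sorting the vectors $u$ according to their signs, that the convex hull above is weak\* compact.

Part III gives the proof of the chain rule, followed by some comments.

## Part I: SOME EARLIER APPROACHES.

**A.1.** In [4], G. Lebourg's mean value theorem [8] is applied to $\varphi$ and to each $f_i$. This produces $m+1$ sequences of generalized gradients at intermediate points. Their cluster points, taken in the weak\* topology for the $f_i$, are identified by upper semicontinuity. The outcome is an inequality between support functions. To deduce the stated inclusion one must know that the convex hull is weak\* closed, a point which is not discussed there. For $E=\mathbb R^n$, the inclusion was also obtained by R. Mifflin [9].

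**A.2.** F. H. Clarke [1, Theorem 2.3.9] also uses the mean value theorem, and states the rule with the weak\* closed hull. The most economical textbook argument we know is that of [2, Chapter 2, Theorem 2.5]. It applies the mean value theorem and the closedness of the graph of $\partial\varphi$ to the outer function only, and gives

$$\partial(\varphi\circ F)(x_0)\subset\overline{\operatorname{co}}^{\,*}\bigcup_{u\in\partial\varphi(F(x_0))}\partial\langle u,F\rangle(x_0).$$

To reach the statement of [4], one still has to apply the rules for sums and scalar multiples, and then remove the closure.

The mean value theorem is likewise the basis of the treatment of a smooth inner mapping in [3]. In reflexive spaces, calculus rules for generalized gradients can also be derived from B. S. Mordukhovich's constructions [10].

**A.3.** The work closest to ours is that of L. Thibault [13, 14], who studied the sets of limits of difference quotients of a Lipschitz mapping with moving base point. B. Kummer [7] developed their calculus in finite dimension; see also [6], and the related prederivatives of A. D. Ioffe [5]. In that calculus, a composition is handled by extracting a convergent subsequence from the inner quotients. For a real-valued function, the limits are the values taken by the generalized gradient on the given direction. Proposition 1 and the extraction step of Part III are thus not new in substance, although we prove both in full.

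The argument for the equality case is essentially that of [4]. Our contribution is the reduction of the whole theorem to these steps and to Proposition 2. We have not met that proposition in this context; its ingredients are elementary facts on convex sets (compare [11, §3]).

## Part II: DIFFERENCE QUOTIENTS AND CONVEX HULLS.

**II.A.** Let $X$ be a real normed space and $X^*_\sigma$ its dual with the weak\* topology. We identify $\mathbb R^m$ with its dual. Three classical results of functional analysis will be used [12, Chapter 3].

- *Hahn–Banach.* A linear form on a subspace of $X$, majorized there by a sublinear function $p:X\to\mathbb R$, extends to a linear form on $X$ majorized by $p$.
- *Banach–Alaoglu.* A norm-bounded closed subset of $X^*_\sigma$ is compact.
- *Separation.* If $C\subset X^*_\sigma$ is nonempty, closed and convex, and $z^*\notin C$, there is $d\in X$ with $\langle z^*,d\rangle>\sup_{x^*\in C}\langle x^*,d\rangle$.

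For a function $g$ with values in $\mathbb R$ or $\mathbb R^m$, and for $\lambda>0$, we write

$$q_g(x,\lambda,d)=[g(x+\lambda d)-g(x)]\,\lambda^{-1}.$$

**Definition.** *Let $g$ be real-valued and Lipschitz in a neighborhood of $a\in X$. Its generalized directional derivative and its generalized gradient at $a$, in the sense of Clarke, are*

$$g^\circ(a;d)=\limsup_{x\to a,\ \lambda\to0^+}q_g(x,\lambda,d),$$

$$\partial g(a)=\{x^*\in X^*\mid \langle x^*,d\rangle\leqslant g^\circ(a;d)\ \text{ for all } d\in X\}.$$

*The function $g$ is regular at $a$ if, for every $d$, the limit $g'(a;d)=\lim_{\lambda\to0^+}q_g(a,\lambda,d)$ exists and equals $g^\circ(a;d)$.*

Let $k$ be a Lipschitz constant for $g$ near $a$. As long as the points involved lie in the corresponding neighborhood,

$$|q_g(x,\lambda,d)-q_g(x,\lambda,e)|\leqslant k\|d-e\|. \tag{2.1}$$

Taking $e=0$ gives $|g^\circ(a;d)|\leqslant k\|d\|$. The set $\partial g(a)$ is therefore bounded. It is convex and weak\* closed by definition, hence compact in $X^*_\sigma$. Moreover, $g^\circ(a;\cdot)$ is sublinear, as one sees by taking upper limits in the identities

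$$q_g(x,\lambda,d+e)=q_g(x,\lambda,d)+q_g(x+\lambda d,\lambda,e),\qquad q_g(x,\lambda,sd)=s\,q_g(x,s\lambda,d)\quad(s>0).$$

**Proposition 1.** *Let $g$ be real-valued and Lipschitz near $a\in X$. Suppose that $a_n\to a$, $\lambda_n\to0^+$, $d_n\to d$ and $q_g(a_n,\lambda_n,d_n)\to\ell$. Then $\ell=\langle x^*,d\rangle$ for some $x^*\in\partial g(a)$.*

*Proof.* By (2.1) we may take $d_n=d$, so $\ell\leqslant g^\circ(a;d)$. Reading each quotient from its other endpoint gives

$$q_g(a_n+\lambda_nd,\lambda_n,-d)=-q_g(a_n,\lambda_n,d), \tag{2.2}$$

so $-\ell\leqslant g^\circ(a;-d)$. The linear form $sd\mapsto s\ell$ on $\mathbb Rd$ is thus majorized by $g^\circ(a;\cdot)$ (if $d=0$, then $\ell=0$). Its Hahn–Banach extension $x^*$ satisfies $x^*\leqslant g^\circ(a;\cdot)\leqslant k\|\cdot\|$. It is therefore continuous and belongs to $\partial g(a)$. ∎

The case $d_n=0$ shows in particular that $\partial g(a)$ is nonempty.

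**II.B.** In infinite dimension, the convex hull of a compact set need not be closed. For example, in $\ell^2$ with its usual basis $(e_n)$, the point $\sum_{n\geqslant1}2^{-n}e_n/n$ belongs to the closed convex hull of $\{0\}\cup\{e_n/n\mid n\geqslant1\}$, but not to its convex hull. The set occurring in the chain rule behaves better because it has finitely many convex pieces.

**Proposition 2.** *Let $U\subset\mathbb R^m$ and $C_1,\dots,C_m\subset X^*_\sigma$ be nonempty, convex and compact, and let*

$$D(U)=\bigcup_{u\in U}(u_1C_1+\dots+u_mC_m).$$

*Then $\operatorname{co}D(U)$ is compact in $X^*_\sigma$. If $U$ lies in a closed orthant, $D(U)$ is itself convex.*

*Proof.* The set $D(U)$ is compact, as a continuous image of $U\times C_1\times\dots\times C_m$. By convexity, $\alpha C_i+\beta C_i=(\alpha+\beta)C_i$ whenever $\alpha\beta\geqslant0$. So if $U$ lies in a closed orthant, then for $u,w\in U$ and $t\in[0,1]$,

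$$t\sum_i u_iC_i+(1-t)\sum_i w_iC_i=\sum_i\big(tu_i+(1-t)w_i\big)C_i\subset D(U),$$

and $D(U)$ is convex.

In general, let $U_1,\dots,U_r$ be the nonempty intersections of $U$ with the $2^m$ closed orthants. Then $D(U)$ is the union of the convex compact sets $D(U_j)$, whence

$$\operatorname{co}D(U)=\Big\{\sum_{j=1}^r t_jz_j^*\ \Big|\ t_j\geqslant0,\ \sum_{j=1}^r t_j=1,\ z_j^*\in D(U_j)\Big\}.$$

This is again a continuous image of a compact set. ∎

## Part III: THE CHAIN RULE.

**Theorem.** *Let $E$ be a real normed space. Let $F=(f_1,\dots,f_m):E\to\mathbb R^m$ be Lipschitz near $x_0$, and let $\varphi:\mathbb R^m\to\mathbb R$ be Lipschitz near $y_0=F(x_0)$. Put $h=\varphi\circ F$ and*

$$D=\Big\{\sum_{i=1}^m u_ix_i^*\ \Big|\ u\in\partial\varphi(y_0),\ x_i^*\in\partial f_i(x_0)\Big\}.$$

(i) *One has $\partial h(x_0)\subset\operatorname{co}D$.*

(ii) *If the $f_i$ are regular at $x_0$, $\varphi$ is regular at $y_0$ and $\partial\varphi(y_0)\subset\mathbb R^m_+$, then $\partial h(x_0)=\operatorname{co}D$.*

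*Proof.* The function $h$ is Lipschitz near $x_0$. Both assertions come from the identity

$$q_h(x,\lambda,d)=q_\varphi\big(F(x),\lambda,q_F(x,\lambda,d)\big), \tag{3.1}$$

which holds because $F(x+\lambda d)=F(x)+\lambda\,q_F(x,\lambda,d)$.

(i) Fix $d\in E$, and choose $x_n\to x_0$ and $\lambda_n\to0^+$ such that $q_h(x_n,\lambda_n,d)\to h^\circ(x_0;d)$. The vectors $v_n=q_F(x_n,\lambda_n,d)$ are bounded in $\mathbb R^m$. After passing to a subsequence, they converge to some $v=(v^1,\dots,v^m)$.

By (3.1), $q_\varphi(F(x_n),\lambda_n,v_n)\to h^\circ(x_0;d)$. Proposition 1, applied to $\varphi$, gives $u\in\partial\varphi(y_0)$ with $h^\circ(x_0;d)=\langle u,v\rangle$. Applied to $f_i$, it gives $x_i^*\in\partial f_i(x_0)$ with $v^i=\langle x_i^*,d\rangle$. Thus

$$h^\circ(x_0;d)=\Big\langle\sum_{i=1}^m u_ix_i^*,\,d\Big\rangle. \tag{3.2}$$

Consequently, every $z^*\in\partial h(x_0)$ satisfies $\langle z^*,d\rangle\leqslant\sup_{x^*\in D}\langle x^*,d\rangle$ for all $d$. Since $\operatorname{co}D$ is weak\* closed by Proposition 2, the separation theorem gives $z^*\in\operatorname{co}D$.

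(ii) Fix $d\in E$. By the regularity of the $f_i$, as $\lambda\to0^+$ the quotient $q_F(x_0,\lambda,d)$ tends to the vector $v$ with coordinates $f_i^\circ(x_0;d)$. By (3.1), (2.1) and the regularity of $\varphi$, the derivative $h'(x_0;d)$ exists and equals $\varphi^\circ(y_0;v)$. For any $u\in\partial\varphi(y_0)\subset\mathbb R^m_+$ and $x_i^*\in\partial f_i(x_0)$, it follows that

$$\Big\langle\sum_{i=1}^m u_ix_i^*,\,d\Big\rangle\leqslant\langle u,v\rangle\leqslant\varphi^\circ(y_0;v)=h'(x_0;d)\leqslant h^\circ(x_0;d). \tag{3.3}$$

As $d$ is arbitrary, the convex set $\partial h(x_0)$ contains $D$, hence $\operatorname{co}D$. Together with (i), this proves the equality. ∎

**Comments.**

$C_1$. The three results of functional analysis recalled in II.A already underlie the proofs in [1, 2, 4], where they provide the correspondence between $g^\circ(a;\cdot)$ and $\partial g(a)$. Those proofs also need the mean value theorem and a semicontinuity property, and the route through [2] needs the sum rule. Here identities (2.2) and (3.1) take their place. Proposition 2 serves only to remove the closure: without it, the same proof gives the form stated in [1].

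$C_2$. Under the hypotheses of (ii), the proof gives two further conclusions. First, $D$ is convex by Proposition 2, so $\partial h(x_0)=D$. Secondly, the element of $D$ found in (3.2) turns all the inequalities of (3.3) into equalities, so $h$ is regular at $x_0$, as stated in [1, Theorem 2.3.9].

$C_3$. In the general case, the proof of Proposition 2 shows that each element of $\partial h(x_0)$ is a convex combination of at most $2^m$ elements of $D$, whatever the dimension of $E$.

One element does not always suffice. Take $E=\mathbb R^2$, $m=1$, $f_1(s,t)=\max(s,t)$, $\varphi=|\cdot|$ and $x_0=0$. Then $D=[-1,1]\cdot\operatorname{co}\{(1,0),(0,1)\}$ is the union of two triangles lying in opposite quadrants. Now $h(s,t)=s$ on the open cone $s>\max(0,t)$, and $h(s,t)=-t$ on the open cone $s<t<0$. Hence $\partial h(0)$ contains $(1,0)$ and $(0,-1)$. It therefore contains their midpoint, which is not in $D$.
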